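# Cube-Root Upper and Lower Bounds on the Rounds of Period-Wise Coordination within a Virtual Power Plant

Claude

*Autonomous unpublished manuscript*

**Abstract**—A virtual power plant (VPP) steers its consumers to the market equilibrium by repeated exchange of messages. The difficulty is measured by $\kappa=n\alpha/u$, where $n$ is the number of consumers, $\alpha$ bounds the slope of the price curve, and $u$ is the least curvature of the utilities. With three or more subregions, the decentralized prediction provision algorithm of Chen, Li, Zhao and Wei is guaranteed to converge only if $\kappa<3$. General accelerated methods need about $\sqrt\kappa$ rounds. We study the $T$-period problem in which each consumer has separable utility, capacity limits and one total load requirement, and messages are exact real numbers. We give an algorithm that reduces the price error by a factor $\varepsilon$ in $O(\kappa^{1/3}\log^6(3\kappa T)\log(1/\varepsilon))$ rounds, using two sums per period in each round. We also prove that $\Omega(\kappa^{1/3})$ rounds are necessary for fixed $\varepsilon<1/2$, if the horizon and the subregion size are at least $\kappa^{1/3}$. This lower bound covers all schemes that process the periods separately, and all deterministic schemes that treat them symmetrically. Our algorithm is of both kinds. In contrast, deterministic schemes that only post prices and observe demands need $\Omega(\min\{T,\sqrt\kappa\})$ rounds for $\varepsilon\le1/5$.

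## Nomenclature

### A. Indices and Sets

- $i,t$: indices of consumers and periods.
- $\mathcal K_i$: feasible set of consumer $i$.

### B. Parameters

- $I,L,n$: consumers per subregion, number of subregions, and $n=IL$.
- $T$: number of periods.
- $u,\alpha$: curvature and slope bounds, with $g=\alpha/u$ and $\kappa=ng$.
- $R,\varepsilon$: initial price error and required relative accuracy.

### C. Decision Variables

- $D_{it}$: demand, with $x_{it}=uD_{it}$ and $X_t=g\sum_ix_{it}$.
- $\lambda_t$: electricity price.

## I. Introduction

Flexible consumers can absorb much of the fluctuation of renewable output if they know when electricity will be cheap. Their joint reaction moves the price, however, so a prediction alone does not tell them what to do. Chen, Li, Zhao and Wei [1] proposed decentralized prediction provision (DPP), in which consumers receive local predictions and then iterate with a VPP.

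They proved convergence for one period under the condition $(L-2)I\alpha<u$, called C1. For $L\ge3$ it forces $\kappa<3$. They treated a multi-period model with capacity limits and a total load requirement by simulation, and left diverse facilities for future work. This paper asks how fast such a scheme can be made in that model when $\kappa$ is large.

Similar consumers appear in electric vehicle charging [2]–[4]. To our knowledge, the best guarantees for long horizons come from general convex optimization. With affine prices, accelerated gradient descent [5] and tuned ADMM [6] take $\sqrt\kappa$ rounds up to logarithms. Cutting planes take $T$ rounds up to logarithms [7]. The square root is optimal in the standard models of distributed optimization with general objectives [8], [9]. Cube-root rates are known for linear systems under a trace bound [10], but capacity limits make our problem nonlinear.

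We make two contributions.

1\) **Lower bounds.** Schemes that process the periods separately, and deterministic schemes that treat them symmetrically, need $\Omega(\kappa^{1/3}\log^{2/3}(1/2\varepsilon))$ rounds whenever $T$ and $I$ are at least of that order. Message length is unrestricted. Deterministic schemes that only post prices need $\Omega(\min\{T,\sqrt\kappa\})$ rounds for $\varepsilon\le1/5$, whatever the VPP computes.

2\) **Algorithm.** We attain the exponent $1/3$ with linear convergence. Consumers may be heterogeneous, and the price curves may be any nondecreasing Lipschitz functions. Hence neither C1 nor the assumption in [1] that the price stays on one linear segment is needed. The key step shows that perturbing all marginal utilities by at most $\omega$ moves every equilibrium price by $O(\omega\kappa^{1/3}\log(3\kappa T))$.

The closest algorithmic work is that of Jambulapati, Jin, Sidford and Tian [13]. Building on Sherman's regularizer [11], [12], they solve regularized box-simplex games at a linear rate. Our regularizer and Proposition 3 adapt their method. Used directly on an unregularized problem, that method takes a number of iterations proportional to $1/\varepsilon$. Our sensitivity bound allows the regularization weight to stay near $\kappa^{-1/3}$ at every accuracy.

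We also borrow several classical ideas. The sensitivity bound uses a layering argument in the spirit of Even and Tarjan [14], applied to the length of electrical flows, whose average is studied in [15]. The two outer loops resemble double scaling [16]. The lower bounds use a chain [5], a symmetry argument [17] and a resisting oracle [7].

Section II gives the model, Section III the lower bounds, Section IV the algorithm, and Section V an example. Proofs are in the Appendix.

## II. Problem Formulation

### A. Consumers, prices and predictions

Consumer $i$ takes prices as given and solves

$$\max\sum_t\big(U_{it}(D_{it})-\lambda_tD_{it}\big)\quad\text{s.t.}\quad D_{it}^{down}\le D_{it}\le D_{it}^{up},\quad\sum_tD_{it}=D_i^{total}.$$

These data are private, the bounds are finite, and the constraints are feasible. The consumer is *flexible* in period $t$ if $D_{it}^{down}<D_{it}^{up}$. The price is $\lambda_t=P_t(\sum_iD_{it}-w_t)$, where the VPP knows the curve $P_t$ and the pooled renewable prediction $w_t$. We assume:

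- **A1:** $U_{it}$ is continuously differentiable, and $U_{it}(D)+uD^2/2$ is concave.
- **A2:** $P_t:\mathbb R\to\mathbb R$ is nondecreasing and $\alpha$-Lipschitz.

Enlarging $\alpha$ if necessary, we take $\kappa\ge1$.

**Remark:** At a fixed point of the one-period DPP iteration, a consumer's demand is its best response to the common price, with its marginal utility shifted by an amount that depends only on the predictions in its subregion. Accordingly, we regard the predictions as already purchased and include such shifts in $U_{it}$. Unlike [1], we allow utilities and capacity limits to vary with both $i$ and $t$.

### B. Market equilibrium

Put $x_{it}=uD_{it}$, and let $\mathcal K_i$ be the feasible set in these units. Define

$$c_{it}(x)=-U_{it}'(x/u),\qquad X_t(x)=g\sum_ix_{it},\qquad\Pi_t(X)=P_t(X/\alpha-w_t).$$

Then $c_{it}(x)-x$ is nondecreasing, and $\Pi_t$ is nondecreasing and 1-Lipschitz.

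For an array $h=(h_t)$ of continuous, strictly increasing functions, let $B_i[h]$ be the unique minimizer of $\sum_t\int^{x_t}h_t$ over $\mathcal K_i$. The equilibrium is defined by

$$x_i^*=B_i[c_i+\lambda^*],\qquad\lambda_t^*=\Pi_t(X_t(x^*)).\tag{1}$$

It exists and is unique, because (1) is the optimality condition for the strictly convex function $g\sum_{i,t}\int^{x_{it}}c_{it}+\sum_t\int^{X_t}\Pi_t$ on a compact convex set.

**Lemma 1.** Let $x=B_i[h]$ and $x'=B_i[\tilde h]$, where $|h_t-\tilde h_t|\le\omega$ everywhere for all $t$. Then $|h_t(x_t)-h_t(x'_t)|\le2\omega$ for all $t$.

The VPP starts from a vector $\lambda^0$ with $\|\lambda^0-\lambda^*\|_\infty\le R$. Given $0<\varepsilon<1/2$, it must output $\lambda$ with

$$\|\lambda-\lambda^*\|_\infty\le\varepsilon R.\tag{2}$$

By Lemma 1, every demand at that price is within $2\varepsilon R/u$ of its equilibrium value.

### C. Three kinds of schemes

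In one *round*, the VPP sends messages and the consumers reply. The parameters $I,L,T,u,\alpha,R,\varepsilon$ are public. Local computation is exact and is not counted.

***Period-wise schemes.*** The VPP consists of $T$ desks. Desk $t$ knows $\Pi_t$, $\lambda_t^0$ and the inflexible demands in period $t$. It communicates only with the consumers that are flexible in period $t$, and it outputs $\lambda_t$. Messages are arbitrary and may use identities and shared randomness.

***Symmetric schemes.*** The VPP keeps a record for each period, initially $(\Pi_t,\lambda_t^0)$. From all the records it computes, for each subregion, a broadcast with one arbitrary entry per period. Each consumer computes a reply with one arbitrary entry per period, using its data and all broadcasts it has received. The multiset of period-$t$ entries from each subregion is appended to record $t$. Consumers in a subregion use the same rule. All rules, including the output rule, are deterministic and commute with permutations of the periods.

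***Price-posting schemes.*** The VPP broadcasts one price vector $\lambda$ and observes every $B_i[c_i+\lambda]$. Its computations are arbitrary but deterministic.

The exchange in [1], applied in each period, is both period-wise and symmetric. So are the standard accelerated gradient and ADMM iterations with preset parameters. Conjugate gradients and line searches are symmetric.

## III. Lower Bounds on the Number of Rounds

**Theorem 1.** Let

$$N=\left\lfloor\min\left\{\Big(\frac{\kappa}{16}\ln^2\frac1{2\varepsilon}\Big)^{1/3},\ \frac T4,\ \frac I4\right\}\right\rfloor.$$

A symmetric scheme that achieves (2) on all instances needs at least $N$ rounds. So does a period-wise scheme that achieves (2) with probability above $1/2$ on every instance. This holds even for a common quadratic utility and affine prices, with consumers differing only in the periods where they are flexible.

The proof is in Appendix B. It passes a renewable shortfall along a chain of periods. Each consumer shifts load across one link, so a chain of length $N$ has about $n/N$ consumers per link. The shortfall is then felt at distance about $\sqrt{\kappa/N}$, which equals $N$ when $N=\kappa^{1/3}$.

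**Proposition 1.** Let $\kappa\ge16$, $T\ge4$ and $\varepsilon\le1/5$. A price-posting scheme needs more than $\frac12\lfloor\min\{T,\sqrt\kappa\}\rfloor-1$ rounds. This holds even for affine prices and identical consumers with quadratic utilities.

The proof is in Appendix C. For affine prices of slope $\alpha$, the map $\lambda\mapsto\lambda-\Pi(X(B[c+\lambda]))$ is the gradient of a 1-strongly convex, $(1+\kappa)$-smooth function. Accelerated gradient descent [5] therefore matches Proposition 1 up to logarithms when $T\ge\sqrt\kappa$. To do better, consumers must do more than answer a posted price.

## IV. Decentralized Scheme with a Cube-Root Rate

### A. Mechanism description

Set

$$\Lambda=\ln(3\kappa T),\qquad\ell=7\big\lceil(\kappa\Lambda)^{1/3}+\Lambda\big\rceil,\qquad J=\lceil\log_2(16\kappa T)\rceil,$$

$$\eta=\frac1{400\,\ell J\Lambda},\qquad\nu=\frac1{400\,\kappa T\ell}.$$

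Let $K$ and $M$ be the least integers with

$$(1+\eta)^{K-1}\ge730\kappa T\Lambda/\nu^2,\qquad4^M\ge256\kappa T/(\eta\nu^2).$$

The algorithm runs in *phases*. A phase receives $\lambda^0$ and $\delta$ with $\|\lambda^0-\lambda^*\|_\infty\le\delta$, and halves this error. Within a phase, prices have the form $\lambda(y)=\lambda^0+\delta y$ with $y\in[-1,1]^T$. Let $\hat\Pi_t$ be $\Pi_t$ with its values clipped to $[\lambda_t^0-\delta,\lambda_t^0+\delta]$. This curve is still nondecreasing and 1-Lipschitz, and it gives the same equilibrium.

A phase has $J$ *stages*. Each consumer privately keeps a reference schedule $\bar x_i$ and a small fictitious subsidy $a_i$. With $\rho=\delta/(16\kappa T)$, define

$$v_{it}(x)=\operatorname{arsinh}\frac{x-\bar x_{it}}\rho,\qquad s_{it}(x)=\sqrt{(x-\bar x_{it})^2+\rho^2},$$

$$f_{it}(x,y)=18v_{it}(x)+y_t^2\tanh v_{it}(x),\qquad\theta_t(x)=g\sum_is_{it}(x_{it}).$$

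The term $f_{it}$ is a friction against leaving the reference schedule. The sum $\theta_t$ measures the gross load moved into or out of period $t$, and the VPP uses it to scale its price step.

**Algorithm 1.** Start with $\delta=R$ and run the following phase $\lceil\log_2(1/\varepsilon)\rceil$ times.

**Step 1:** The VPP posts $\lambda^0$, receives the total $X$ of the best responses, and posts $\bar\lambda=\hat\Pi(X)$. Consumers set $\bar x_i=B_i[c_i+\bar\lambda]$ and $a_i=0$.

**Step 2:** Set $(x^0,y^0)=(\bar x,0)$. For $k=0,\dots,K-1$, compute $(x^{k+1},y^{k+1})$ as in Section IV-B.

**Step 3:** The VPP posts $\bar\lambda=\lambda(y^K)$. Each consumer computes $x_i^+=\xi_i(y^K)$, where

$$\xi_i(y)=B_i\big[c_i-a_i+\lambda(y)+\eta\delta f_i(\cdot,y)\big].\tag{3}$$

It replaces $a_i$ by $a_i-\eta\delta f_i(x_i^+,y^K)$, and then replaces $\bar x_i$ by $x_i^+$. This ends a stage.

**Step 4:** If fewer than $J$ stages have been run, return to Step 2. Otherwise replace $(\lambda^0,\delta)$ by $(\bar\lambda,\delta/2)$.

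The output is the last $\bar\lambda$.

### B. Decisions in each round

Start from $y=y^k$ and repeat the following round $M$ times. The VPP posts $\lambda(y)$. Consumer $i$ computes

$$x_i=B_i\big[c_i-a_i+\lambda(y)+\delta(1+\eta)f_i(\cdot,y)-\delta f_i(x_i^k,y^k)\big]\tag{4}$$

and reports $x_{it}$ and $s_{it}(x_{it})$ for each $t$. The VPP replaces $y_t$ by the solution of

$$\lambda_t^0+\delta y_t=\hat\Pi_t\big(X_t(x)+2\theta_t(x^k)y_t^k-2(1+\eta)\theta_t(x)y_t\big).\tag{5}$$

The left side is strictly increasing in $y_t$, and the right side is nonincreasing and clipped. Hence the solution is unique and lies in $[-1,1]$. The last $x$ and $y$ computed are $(x^{k+1},y^{k+1})$.

The VPP uses only the sums $X_t$ and $\theta_t$. The scheme is symmetric. It is also period-wise, because a consumer that is inflexible in period $t$ ignores $\lambda_t$ and contributes known constants to both sums.

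### C. Convergence

Call $(x,\lambda)$ an *$(a,e)$-equilibrium* if

$$x_i=B_i[c_i-a_i+\lambda],\qquad\lambda_t=\Pi_t(X_t(x)+e_t).$$

Norms of arrays are taken entrywise.

**Proposition 2.** Let $c$ and $\Pi$ be any functions with the properties in Section II-B. If $\Delta$ denotes the difference between two such equilibria, then

$$\|\Delta\lambda\|_\infty\le\ell\|\Delta a\|_\infty+\|\Delta e\|_\infty,\tag{6}$$

$$g\|\Delta x\|_1\le\ell\|\Delta e\|_1+4\kappa T\ell\|\Delta a\|_\infty.\tag{7}$$

The proof is in Appendix D. Bound (7) has an economic reading. One unit of renewable imbalance causes at most $\ell$ units of rescheduling in the whole VPP, whichever capacity limits bind.

**Proposition 3.** Suppose a stage starts with $\bar x_i=B_i[c_i-a_i+\bar\lambda]$ for all $i$, where $\|\bar\lambda-\lambda^0\|_\infty\le\delta$. Then for all $y,y'\in[-1,1]^T$,

$$\|f(\xi(y),y)\|_\infty\le91\Lambda,\qquad\|\xi(y)-\xi(y')\|_\infty\le4\delta\|y-y'\|_\infty.\tag{8}$$

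Moreover, there is $y^\circ\in[-1,1]^T$ with $\|y^K-y^\circ\|_\infty\le\nu$ such that $x^\circ=\xi(y^\circ)$ satisfies

$$\lambda_t(y^\circ)=\hat\Pi_t\big(X_t(x^\circ)-2\eta\theta_t(x^\circ)y_t^\circ\big)\quad\text{for all }t.\tag{9}$$

The proof is in Appendix E. A stage thus leaves two errors. The first is a change in the subsidies, which (6) controls. The second is an imbalance of about $\eta$ times the rescheduled load, which (7) controls.

**Theorem 2.** Under A1 and A2, Algorithm 1 achieves (2) in

$$O\big(\ell\Lambda^5\log(1/\varepsilon)\big)=O\big(\kappa^{1/3}\log^6(3\kappa T)\log(1/\varepsilon)\big)$$

rounds, with an absolute implied constant.

The proof is in Appendix F.

### D. Comparison of the three kinds of schemes

Fix $\varepsilon\le1/5$ and let $\kappa\to\infty$, with affine prices of slope $\alpha$, $I\ge\kappa^{1/3}$ and $\sqrt\kappa\le T\le\kappa^{O(1)}$. The results above determine the optimal worst-case number of rounds.

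| Scheme | Rounds |
|---|---|
| Price-posting | $\kappa^{1/2+o(1)}$ |
| Period-wise | $\kappa^{1/3+o(1)}$ |
| Symmetric | $\kappa^{1/3+o(1)}$ |

The last two rows hold already for $T\ge\kappa^{1/3}$, and also for general price curves satisfying A2.

## V. Illustrative Example

The divergent example in [1] has $L=3$, $I=3000$, $\alpha=0.003$ and $u=8$, so $\kappa=3.375$. Large values of $\kappa$ arise when many consumers are nearly indifferent to the timing of their demand.

Take $\kappa=10^6$, $T=I=1000$ and $\varepsilon=0.01$. By Theorem 1, every period-wise or symmetric scheme needs at least 98 rounds. By Proposition 1, every price-posting scheme needs at least 500. These figures are evaluations of the bounds, not simulations. The constants and logarithms in Theorem 2 are large, so it does not improve on accelerated gradient descent at this size. Its advantage is asymptotic.

## VI. Conclusion

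For consumers with capacity limits and one total load requirement, the square-root rate of general distributed optimization can be improved to a cube root. For sufficiently large subregions and horizons, with $T$ polynomial in $\kappa$, this exponent is optimal among period-wise and symmetric schemes. Deterministic price posting cannot reach it on long horizons.

Our lower bounds do not cover schemes that combine arbitrary encodings of private data with arbitrary processing across periods. That case remains open, as do the exact logarithmic factors.

## Appendix

### A. Proof of Lemma 1

Suppose $x_t>x_t'$. The totals agree, so $x_\tau<x'_\tau$ for some period $\tau$. Moving load from $t$ to $\tau$ is feasible at $x$, and the reverse move is feasible at $x'$. Optimality gives $h_t(x_t)\le h_\tau(x_\tau)$ and $\tilde h_\tau(x'_\tau)\le\tilde h_t(x'_t)$. Hence

$$h_t(x_t')\le h_t(x_t)\le h_\tau(x'_\tau)\le\tilde h_t(x'_t)+\omega\le h_t(x'_t)+2\omega.$$

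The case $x_t<x_t'$ is the same with the inequalities and the sign of $\omega$ reversed. ∎

### B. Proof of Theorem 1

*The instance.* Assume $N\ge1$. We measure demands and prices from constant base levels, which can be chosen to make both positive. Let $\lambda^0=0$ and $c_{it}(x)=x$. Use two chains of periods $(t,+)$ and $(t,-)$, for $0\le t<2N$, with

$$\Pi_{(t,\pm)}(X)=X\pm R\,\mathbf 1\{t\ge N\}.$$

Any further periods have $\Pi(X)=X$.

Assign $\lfloor I/(4N)\rfloor$ consumers of every subregion to each of the $4N-2$ links between consecutive periods of a chain. Such a consumer has bounds $[-R,R]$ in the two periods of its link. All other demands, including those of unassigned consumers, are fixed at zero. All totals are zero.

If its bounds are slack, a consumer on the link $\{t,t+1\}$ chooses $x_t=-x_{t+1}=(\lambda_{t+1}-\lambda_t)/2$. On the chain $+$, equation (1) becomes

$$\lambda_t+G\sum_{\tau\sim t}(\lambda_t-\lambda_\tau)=R\,\mathbf 1\{t\ge N\},\qquad G=\frac{gL}2\Big\lfloor\frac I{4N}\Big\rfloor\ge\frac\kappa{16N}.$$

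This system has a unique solution, which lies in $[0,R]$ by the maximum principle. So the bounds are slack, and $\|\lambda^*\|_\infty\le R$. Prices on the chain $-$ have the opposite sign.

Define $\omega>0$ by $4G\sinh^2(\omega/2)=1$, so that $\omega\le G^{-1/2}$. The equations for $t<N$ give $\lambda_t=A\cosh((t+\frac12)\omega)$ for $t\le N$ and some constant $A$. The vector $(R-\lambda_{2N-1-t})_t$ solves the same system, so $\lambda_{N-1}+\lambda_N=R$. Therefore

$$\lambda^*_{(0,+)}=-\lambda^*_{(0,-)}=\frac R{2\cosh N\omega}>\frac R2e^{-4N^{3/2}/\sqrt\kappa}\ge\varepsilon R.\tag{B.1}$$

*Period-wise schemes.* Form a second instance by exchanging the price curves of the two chains. Only desks with $t\ge N$ see a change, and information crosses at most one link per round. After fewer than $N$ rounds, the output of desk $(0,+)$ has the same distribution in both instances. By (B.1), no output is correct in both. The success probability is thus at most $1/2$ in one of them.

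*Symmetric schemes.* We claim that after $r$ rounds the records of $(t,+)$ and $(t,-)$ agree for all $t\le N-1-r$. This holds for $r=0$.

Assume it holds for $r$. For such $t$, transposing $(t,+)$ and $(t,-)$ fixes the VPP's input. Hence all broadcasts up to round $r+1$ agree at these two periods. Now let $t\le N-2-r$.

- If a consumer is flexible at neither of $(t,\pm)$, the transposition fixes its input. Its two entries are equal.
- Otherwise its link has indices at most $N-1-r$. Pair it with a consumer of the same subregion on the corresponding link of the other chain. Exchanging $(\tau,+)$ and $(\tau,-)$ for all $\tau\le N-1-r$ fixes the broadcasts and exchanges the data of the pair. So the pair contributes the same multiset at $(t,+)$ and at $(t,-)$.

This proves the claim. After fewer than $N$ rounds, the outputs at $(0,+)$ and $(0,-)$ are equal, and (B.1) shows that (2) fails. ∎

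### C. Proof of Proposition 1

Let $N=\lfloor\min\{T,\sqrt\kappa\}\rfloor\ge4$. By scaling, take $R=N$ and $\lambda^0=0$. Use $N$ periods, with demand and price zero in any others. All consumers have the feasible set $\{x\ge0,\ \sum_tx_t=1\}$ and $c_t(x)=x-b_t$, where $b\in[0,N]^N$. Let $\Pi_t(X)=X-\kappa/N$. If $\bar b$ is the mean of $b$, then

$$x_t^*=\frac1N+\frac{b_t-\bar b}{1+\kappa}>0,\qquad\lambda_t^*=\frac\kappa{1+\kappa}(b_t-\bar b)\in[-R,R].$$

In round $r$, an adversary picks a period $t$ of lowest posted price among those not yet assigned a value, and sets $b_t=N-r$. All values assigned later will be at most $N-r-1$.

The best response has the form $x_\tau=(\mu+b_\tau-\lambda_\tau)_+$, and $x_t\le1$. Hence every period still unassigned receives zero demand. The reply is therefore determined by the values already assigned.

After at most $N/2-1$ rounds, at least two periods are unassigned. The adversary may give $N/2$ to either one and zero to all other unassigned periods. Both choices fit all replies and have the same mean. Their equilibrium prices differ by $\kappa N/(2+2\kappa)\ge8N/17>2\varepsilon R$ in some period, so no output is correct for both. ∎

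### D. Proof of Proposition 2

*Linearization.* The optimality conditions give $x_{it}=\Psi_{it}(\mu_i+a_{it}-\lambda_t)$. Here $\mu_i$ is a multiplier of the total load requirement, and $\Psi_{it}$ is the inverse of $c_{it}$, extended by constants at the capacity limits. The function $\Psi_{it}$ is nondecreasing and 1-Lipschitz. Taking secant slopes $\sigma_{it},d_t\in[0,1]$, we obtain the exact equations

$$\Delta x_{it}=\sigma_{it}(\Delta\mu_i+\Delta a_{it}-\Delta\lambda_t),\quad\sum_t\Delta x_{it}=0,\quad\Delta\lambda_t=d_t(\Delta X_t+\Delta e_t).\tag{D.1}$$

Discard consumers whose slopes all vanish, since they have $\Delta x_i=0$. Let $n'\le n$ consumers remain.

Freeze the slopes and view (D.1) as a square linear system in $(\Delta\mu,\Delta\lambda)$. If $\Delta a=0$ and $\Delta e=0$, then

$$g\sum_{i,t}\sigma_{it}(\Delta\mu_i-\Delta\lambda_t)^2=-\sum_t\Delta X_t\Delta\lambda_t=-\sum_td_t(\Delta X_t)^2.$$

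So $\Delta x$, $\Delta\lambda$ and $\Delta\mu$ vanish in turn. The system is therefore nonsingular.

*Unit flow.* Consider its solution for $\Delta a=0$ and $\Delta e_t=\mathbf 1\{t=t_0\}$. Write $p_t$ and $m_i$ for the values of $\Delta\lambda_t$ and $\Delta\mu_i$, and regard them as potentials on periods and consumers. Define the current from $t$ to $i$, and the current from $t$ to ground, by

$$\phi_{it}=g\sigma_{it}(p_t-m_i),\qquad q_t=\mathbf 1\{t=t_0\}-\sum_i\phi_{it}.$$

Then $\sum_t\phi_{it}=0$, $\sum_tq_t=1$ and $p_t=d_tq_t$.

Each $m_i$ is a weighted mean of the $p_t$. At a period of least potential we thus have $\phi_{it}\le0$ for all $i$, so $q_t\ge0$ and $p_t\ge0$. All potentials are therefore nonnegative.

Every $q_t$ is nonnegative too. This is clear if $d_t>0$. If $d_t=0$, then $p_t=0$ is a least potential. Consequently $\sum_tp_t\le1$, and all potentials lie in $[0,1]$.

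*Length of the flow.* We claim that

$$\sum_{i,t}|\phi_{it}|\le\ell.\tag{D.2}$$

Fix a level $h$. All current across the boundary of the set of nodes with potential above $h$ flows outward. By conservation and $q\ge0$, it totals at most 1. The same holds for the nodes with potential at least $h$. Hence the edges whose closed interval of potentials contains $h$ carry at most 2 in total.

Let $k=\ell/7$, so that $k\ge3$, $k\ge\Lambda$ and $k^3\ge\kappa\Lambda$. Mark the levels $e^{-j\Lambda/k}$ for $0\le j\le k$. Sort the consumers by potential, and also mark the potentials of ranks $\lceil jn'/k\rceil$ for $1\le j\le k$. Edges whose interval contains a mark carry at most $2(2k+1)$ in total.

An interval without marks contains the potentials of at most $n/k$ consumers. So each period has at most $n/k$ other edges. On such an edge, either both potentials are below $e^{-\Lambda}$, or they are within a factor $e^{\Lambda/k}$ of each other. In both cases

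$$|p_t-m_i|\le e^{-\Lambda}+2\Lambda p_t/k.$$

These edges therefore carry at most $(\kappa/k)(Te^{-\Lambda}+2\Lambda/k)\le1+2k$. The total is at most $6k+3\le\ell$, which proves (D.2).

*Proof of (6).* For any solution of (D.1),

$$\sum_tp_t\Delta X_t=g\sum_{i,t}(p_t-m_i)\Delta x_{it}=\sum_{i,t}\phi_{it}(\Delta a_{it}-\Delta\lambda_t).$$

Also $q_t\Delta\lambda_t=p_t(\Delta X_t+\Delta e_t)$. Thus

$$\Delta\lambda_{t_0}=\sum_t\Delta\lambda_t\Big(q_t+\sum_i\phi_{it}\Big)=\sum_tp_t\Delta e_t+\sum_{i,t}\phi_{it}\Delta a_{it}.$$

Now (6) follows from (D.2) and $\sum_tp_t\le1$.

*Proof of (7).* Split the solution of (D.1) into the parts caused by $\Delta e$ and by $\Delta a$. The first is a superposition of unit flows, for which $g\Delta x=-\phi$. By (D.2) it has $g\|\Delta x\|_1\le\ell\|\Delta e\|_1$.

In the second part, $\|\Delta\lambda\|_\infty\le\ell\|\Delta a\|_\infty$, and $\Delta\mu_i$ is a weighted mean of the numbers $\Delta\lambda_t-\Delta a_{it}$. So $|\Delta x_{it}|\le2(\ell+1)\|\Delta a\|_\infty\le4\ell\|\Delta a\|_\infty$. Summing over the $nT$ entries gives (7). ∎

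### E. Proof of Proposition 3

*Basic bounds.* Each $f_{it}$ is increasing in $x$ and vanishes at $\bar x_{it}$. Thus, for every $y$,

$$\bar x_i=B_i\big[c_i-a_i+\bar\lambda+\eta\delta f_i(\cdot,y)\big].\tag{E.1}$$

Since $\|\lambda(y)-\bar\lambda\|_\infty\le2\delta$, Lemma 1 gives $\|\xi(y)-\bar x\|_\infty\le4\delta$. At $\xi(y)$ we then have $|v_{it}|\le\operatorname{arsinh}(64\kappa T)\le5\Lambda$, and so $|f_{it}|\le91\Lambda$.

Replacing $y$ by $y'$ changes the functions in (3) by at most $\delta(1+2\eta)\|y-y'\|_\infty$. Lemma 1 gives the second part of (8).

For fixed $x$, equation (9) has a unique solution in $[-1,1]^T$, and it depends continuously on $x$. Composing this map with $\xi$ and applying Brouwer's theorem gives a pair $z^\circ=(x^\circ,y^\circ)$ satisfying (9).

*One round is a contraction.* Take two inputs to (4) at sup-distance $\omega$, with replies $x$ and $x'$. The functions in (4) differ by at most $3\delta(1+\eta)\omega$. Each is the sum of $18\delta(1+\eta)v_{it}$ and a nondecreasing function. Lemma 1 therefore gives $\|\Delta v\|_\infty\le\omega/3$.

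We have $x-\bar x=\rho\sinh v$ and $s=\rho\cosh v$. By convexity of $\cosh$,

$$|\Delta s_{it}|\le|\Delta x_{it}|\le|\Delta v_{it}|\,\frac{s_{it}(x_{it})+s_{it}(x'_{it})}2.$$

Fix $t$, and write $\theta=\theta_t(x)$, $\theta'=\theta_t(x')$ and $\Theta=\max\{\theta,\theta'\}$. Then both $|\Delta X_t|$ and $|\theta'-\theta|$ are at most $\Theta\omega/3$.

Let $y_t$ and $y'_t$ now be the outputs of (5), and suppose without loss of generality that $y_t<y'_t$. Since $\hat\Pi_t$ is nondecreasing, its argument is larger at $y'_t$. Hence

$$\Theta(y_t'-y_t)-|\theta'-\theta|\le\theta'y_t'-\theta y_t\le|\Delta X_t|/2.$$

It follows that $y_t'-y_t\le\omega/2$.

The input and output of the $M$th round thus differ by at most $2^{2-M}$. So $z^{k+1}=(x^{k+1},y^{k+1})$ satisfies (5) exactly. It also satisfies (4), once the functions there are shifted by constants of size at most $16\delta\,2^{-M}$.

*The iterates approach $z^\circ$.* On $\mathbb R^{nT}\times[-1,1]^T$, define

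$$\Phi(x,y)=g\sum_{i,t}\Big(18\int_{\bar x_{it}}^{x_{it}}v_{it}+s_{it}(x_{it})\,y_t^2\Big).$$

Its gradient is $(gf,2\theta y)$. In terms of derivatives in $x$, we have $v'=1/s$, $|s'|\le1$ and $s''\ge0$. The Hessian of each summand has diagonal entries at least $18/s$ and $2s$, and off-diagonal entries of size at most 2. So $\Phi$ is convex.

Let $\mathcal N(x)$ be the normal cone of $\prod_i\mathcal K_i$. Define the set-valued map

$$\mathcal A(x,y)=\Big(\tfrac g\delta\big(c(x)-a+\lambda(y)\big)+\mathcal N(x),\ \ \hat\Pi^{-1}(\lambda(y))-X(x)\Big).$$

The terms coupling $x$ and $y$ cancel in $\langle\Delta\mathcal A,\Delta z\rangle$. Since $c(x)-x$ is nondecreasing and $\hat\Pi$ is nondecreasing and 1-Lipschitz,

$$\langle\Delta\mathcal A,\Delta z\rangle\ge\tfrac g\delta\|\Delta x\|_2^2+\delta\|\Delta y\|_2^2.\tag{E.2}$$

The preceding steps show that

$$-\eta\nabla\Phi(z^\circ)\in\mathcal A(z^\circ),\qquad\nabla\Phi(z^k)-(1+\eta)\nabla\Phi(z^{k+1})+(g\chi,0)\in\mathcal A(z^{k+1}),$$

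for some $\chi$ with $\|\chi\|_\infty\le16\cdot2^{-M}$.

Put $V_k=\Phi(z^\circ)-\Phi(z^k)-\langle\nabla\Phi(z^k),z^\circ-z^k\rangle\ge0$. By convexity,

$$\langle\nabla\Phi(z^k)-\nabla\Phi(z^{k+1}),\,z^{k+1}-z^\circ\rangle\le V_k-V_{k+1},$$

$$\langle\nabla\Phi(z^{k+1})-\nabla\Phi(z^\circ),\,z^{k+1}-z^\circ\rangle\ge V_{k+1}.$$

Moreover, $g\langle\chi,\Delta x\rangle\le\frac g\delta\|\Delta x\|_2^2+E$, where $E=64\kappa T\delta\,4^{-M}$. Applying (E.2) to $z^{k+1}$ and $z^\circ$ gives

$$(1+\eta)V_{k+1}+\delta\|y^{k+1}-y^\circ\|_2^2\le V_k+E.$$

In particular, $V_k\le(1+\eta)^{-k}V_0+E/\eta$.

Both $\Phi$ and $\nabla\Phi$ vanish at $z^0=(\bar x,0)$. By the basic bounds, $V_0=\Phi(z^\circ)\le\kappa T\delta(360\Lambda+5)\le365\kappa T\Lambda\delta$. The choice of $K$ and $M$ now yields

$$\delta\|y^K-y^\circ\|_2^2\le(1+\eta)^{1-K}V_0+2E/\eta\le\delta\nu^2.\qquad∎$$

### F. Proof of Theorem 2

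Consider one phase, and use the curves $\hat\Pi$ throughout. Let $Q_j=2\kappa T\delta\,2^{-j}$, so that $\delta/16<Q_J\le\delta/8$. We show that the following hold after $j\le J$ stages.

**(i)** $\bar x_i=B_i[c_i-a_i+\bar\lambda]$ for all $i$, with $\|\bar\lambda-\lambda^0\|_\infty\le\delta$ and $\|a\|_\infty\le91\Lambda\eta\delta j$.

**(ii)** There are $\hat\lambda$ and $e$ with $\hat\lambda=\hat\Pi(X(\bar x)+e)$, $\|\hat\lambda-\bar\lambda\|_\infty\le\nu\delta$ and $\|e\|_1\le Q_j$.

Together they imply that $(\bar x,\hat\lambda)$ is an $(a+\hat\lambda-\bar\lambda,\,e)$-equilibrium.

*Start.* For $j=0$, statement (i) holds by Step 1. For (ii), take $\hat\lambda=\bar\lambda$ and $e=X-X(\bar x)$, with $X$ as in Step 1. Lemma 1 gives $|e_t|\le2\kappa\delta$.

*One stage.* Assume (i) and (ii) for some $j<J$. Step 3 absorbs the friction at $x^+$ into the subsidy. With (8), this gives (i) for $j+1$.

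For (ii), take $z^\circ$ from Proposition 3 and put $e_t^\circ=-2\eta\theta_t(x^\circ)y_t^\circ$. Consider the market in which $c$ is replaced by $c+\eta\delta f(\cdot,y^\circ)$. Proposition 2 applies to this market. There, $(x^\circ,\lambda(y^\circ))$ is an $(a,e^\circ)$-equilibrium by (3) and (9). By (E.1), $(\bar x,\hat\lambda)$ is still an $(a+\hat\lambda-\bar\lambda,e)$-equilibrium. Hence (7) gives

$$g\|x^\circ-\bar x\|_1\le\ell\big(Q_j+\|e^\circ\|_1\big)+\delta/100.$$

Since $s_{it}(x)\le|x-\bar x_{it}|+\rho$, we also have

$$\|e^\circ\|_1\le2\eta\big(g\|x^\circ-\bar x\|_1+\delta/16\big).$$

Using $Q_j>\delta/16$ and $2\eta\ell\le1/200$, we get $\|e^\circ\|_1\le(3Q_j+\|e^\circ\|_1)/200$. Thus $\|e^\circ\|_1\le Q_j/4$.

Take $\lambda(y^\circ)$ as the new $\hat\lambda$, and $e^\circ+X(x^\circ)-X(x^+)$ as the new $e$. By Proposition 3, the new $\hat\lambda$ is within $\nu\delta$ of $\lambda(y^K)$. By (8), the new $e$ has

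$$\|e\|_1\le Q_j/4+4\kappa T\delta\nu\le Q_j/4+\delta/100\le Q_{j+1}.$$

This proves (ii) for $j+1$.

*End of the phase.* After $J$ stages, compare $(\bar x,\hat\lambda)$ with the $(0,0)$-equilibrium $(x^*,\lambda^*)$. By (6),

$$\|\bar\lambda-\lambda^*\|_\infty\le\nu\delta+\ell\big(91\Lambda\eta\delta J+\nu\delta\big)+Q_J\le\Big(\frac{93}{400}+\frac18\Big)\delta<\frac\delta2.$$

So $\lceil\log_2(1/\varepsilon)\rceil$ phases achieve (2).

*Number of rounds.* A phase takes $O(JKM)$ rounds. Both $1/\eta$ and $1/\nu$ are bounded by polynomials in $\kappa T$. Hence $J=O(\Lambda)$, $M=O(\Lambda)$ and $K=O(\Lambda/\eta)=O(\ell\Lambda^3)$. A phase therefore takes $O(\ell\Lambda^5)$ rounds, and $\ell=O(\kappa^{1/3}\Lambda)$ gives the stated bound. ∎
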